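# A Gauss–Newton Approach with a Differentiable Exact Penalty: Convergence of Order $1+\sqrt2$ under a KKT Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a Gauss–Newton-type method for nonlinear programs with equality and inequality constraints, globalized by a new differentiable primal–dual exact penalty. All its subproblems are linear least squares problems. Suppose that the data have locally Lipschitz Hessians and that the iterates converge to a KKT triple near which the KKT residual bounds the distance to the KKT set. We prove that the penalty parameter then settles, full steps are eventually taken, and the rate is Q-quadratic. If the data have locally Lipschitz third derivatives, the R-order is at least $1+\sqrt2$, although a full step evaluates first and second derivatives once each and third derivatives never. No constraint qualification, strict complementarity, second-order condition or isolatedness is required. If the second-order necessary condition also holds and the initial penalty parameter is large, these rates are attained from every sufficiently close starting point.

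**Keywords** Exact penalty · Error bound · Degenerate nonlinear programming · Gauss–Newton method · Order of convergence

## 1 Introduction

Differentiable exact penalties reduce a constrained problem to the minimization of a smooth function, to which one would like to apply a Newton-type method. Andreani, Fukuda and Silva [1] showed how to do this without third derivatives. Their main convergence result, [1, Theorem 6.2], assumes linearly independent active gradients, the second-order sufficient condition, a further nonsingularity condition and a large penalty parameter. The rate they deduce is superlinear, and quadratic for locally Lipschitz Hessians. They leave open whether their line search preserves this rate, that is, whether the Maratos effect is avoided.

Here we change both the penalty and the step. For data with locally Lipschitz Hessians, this improves their result in three ways (Theorem 7.2). First, the only assumption on the limit of the iterates is a local error bound for the KKT system. Second, the rate is proved for the globalized method, including its penalty update. Third, if the data have locally Lipschitz third derivatives, the order rises from $2$ to $1+\sqrt2$ with the same number of evaluations per full step. For attraction of all nearby starting points we also need the second-order *necessary* condition and a large initial parameter (Corollary 7.1).

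Section 2 fixes the notation and reviews earlier work. The penalty is defined in Sect. 3, its exactness is studied in Sect. 4, and the choice of its parameter in Sect. 5. Section 6 introduces the step and analyzes its order. The complete algorithm and the main theorem are in Sect. 7.

## 2 Preliminaries

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are always assumed to be $\mathcal C^2$ with locally Lipschitz Hessians. Write $\theta:=(g,h)$, $A(x):=J\theta(x)$, $y:=(\lambda,\mu)$ and $z:=(x,y)\in\mathbb R^N$, with $N:=n+m+p$. The Lagrangian is $L(z):=f(x)+\langle y,\theta(x)\rangle$. Define

$$u(z):=\nabla_xL(z),\qquad v(z):=\big(\min\{\lambda,-g(x)\},\,-h(x)\big),\qquad r(z):=\|(u(z),v(z))\|.$$

The set of KKT triples is $\mathcal K:=\{z:r(z)=0\}$. We also write $r=\mathcal N\circ T$, where

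$$T(z):=\big(u(z),h(x),\lambda,-g(x)\big),\qquad \mathcal N(u,h,a,b):=\|(u,h,\min\{a,b\})\|.$$

The Jacobian $JT$ is locally Lipschitz, and $\mathcal N$ is Lipschitz with constant one. Norms are Euclidean or spectral, $\mathbb B(z,\delta)$ is a closed ball, and $C$ denotes positive constants that may change from line to line.

**Definition 2.1** The *error bound* holds at $z^*\in\mathcal K$ if there is $\kappa>0$ such that $\operatorname{dist}(z,\mathcal K)\le\kappa\, r(z)$ for all $z$ near $z^*$.

**Definition 2.2** For $z^*\in\mathcal K$, let $\mathcal C^*$ be the cone of all $d$ such that $Jh(x^*)d=0$ and $\langle\nabla g_i(x^*),d\rangle\le0$ for every active $i$, with equality if $\lambda_i^*>0$. The *second-order necessary condition* (SONC) holds if $\langle\nabla^2_{xx}L(z^*)d,d\rangle\ge0$ on $\mathcal C^*$. The *sufficient condition* (SOSC) holds if this inequality is strict for $d\neq0$.

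The penalty of [1] follows Glad and Polak [2], Di Pillo and Grippo [3], and André and Silva [4]. It inserts a multipliers estimate into an augmented Lagrangian, and so it needs the linear independence constraint qualification (LICQ) at the solution. Fukuda, Silva and Fukushima [5] extended the approach to second-order cones, proving global and superlinear convergence under nondegeneracy and the strong SOSC.

Other methods need less. Izmailov and Solodov [6] gave a local active-set Gauss–Newton method for *isolated* KKT triples satisfying the error bound. Stabilized SQP converges quadratically under SOSC without constraint qualifications [7], and a corrected version is Q-quadratic in the primal variable as well [8]. Stabilized SQP was globalized in [9] and, for equality constraints, with a smooth primal–dual exact penalty in [10].

Nonisolated primal solutions are allowed by the LP-Newton and constrained Levenberg–Marquardt methods [11, 12], under an error bound for each smooth piece of the KKT system. Charisopoulos and Davis [13] combine an error bound with semismoothness that is uniform along the solution set. The proximal Newton methods of Lee and Wright [14] allow Hölderian error bounds, but need a positive semidefinite Jacobian at the limit. The orders proved in these works are at most two. For smooth equations, Fan [15] obtains order three under an error bound by evaluating the function twice per iteration.

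SOSC implies $\|x-x^*\|+\operatorname{dist}(y,\mathcal M)\le\kappa r(z)$ near $z^*$, where $\mathcal M$ is the multiplier set of $x^*$ [16]. Hence the assumptions of [1, Theorem 6.2] imply both the error bound and SONC. The next example shows how much weaker these two conditions are.

*Example 2.1* Let $f(x)=\frac12(x_2-x_1^2)^2+x_3^2$, $g(x)=-x_2$, $h(x)=x_3^2$ and $z^*=0$. With $t:=x_2-x_1^2$, we have $u=(-2x_1t,\ t-\lambda,\ 2(1+\mu)x_3)$. Every point with $t=x_3=\lambda=0$ lies in $\mathcal K$. For $|\mu|\le1/2$,

$$|t|=|\min\{t,x_2\}|\le|\min\{\lambda,x_2\}|+|t-\lambda|\le2r,\qquad|\lambda|\le3r,\qquad|x_3|\le r.$$

So the error bound holds. SONC holds because $\nabla_{xx}^2L(z^*)=\operatorname{diag}(0,1,2)$.

Neither the minimizer nor the multiplier is isolated, and SOSC, strict complementarity and the Mangasarian–Fromovitz condition all fail. The piecewise error bound fails too. Indeed, the piece $u=0$, $h=0$, $g=0$ forces $x=0$, while its residual at the KKT triple $(s,s^2,0,0,0)$ is only $s^2$.

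We borrow several ideas. Penalizing $\|\nabla_xL\|^2$ is due to Di Pillo and Grippo [17], and test functions to Glad and Polak [2]. Regularization by a power of the residual, and its analysis through singular values, come from [18, 19]. Imposing both equations of a degenerate complementarity pair appears in [6]. Accumulating linearized equations, with a linearly convergent fallback, appears in [13]. Deriving linear rates from error bounds follows Luo and Tseng [20]. Evaluating the Jacobian at a predicted midpoint is the device of King [21] and Werner [22], who obtained order $1+\sqrt2$ at nonsingular roots of smooth equations.

To our knowledge, two things are new. One is a differentiable penalty for (NLP) whose gradient locally dominates the KKT residual under the error bound alone. The other is a step that keeps the order $1+\sqrt2$ at nonsmooth, singular and nonisolated solutions.

## 3 Constructing the Exact Penalty

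The multipliers estimate of [1] is not well defined at a solution where LICQ fails, so we keep the multipliers as variables. We measure complementarity with the Fischer–Burmeister function [23]:

$$\varphi(a,b):=a+b-\sqrt{a^2+b^2},\qquad\psi:=\varphi^2/2.$$

The function $\varphi$ has the sign of $\ell:=\min\{a,b\}$, and $(2-\sqrt2)|\ell|\le|\varphi|\le(2+\sqrt2)|\ell|$ [24]. With $\varrho:=\sqrt{a^2+b^2}$, the partial derivatives of $\psi$ are

$$\psi_a=\varphi\,(1-a/\varrho),\qquad\psi_b=\varphi\,(1-b/\varrho),\tag{1}$$

and both vanish at the origin. They are Lipschitz, being positively homogeneous of degree one and smooth away from the origin.

**Lemma 3.1** *The following statements hold at every $(a,b)\in\mathbb R^2$.*

(a) *$\psi_a\ell\ge0$, $\psi_b\ell\ge0$, $\psi\ge\ell^2/8$, $\max\{|\psi_a|,|\psi_b|\}\le8|\ell|$ and $|\psi_a|+|\psi_b|\ge|\ell|/4$.*

(b) *If $\psi_a=0$, then $\ell=0$. If $a\le b$, then $|\psi_b|\le|\psi_a|$.*

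(c) *If $\min\{\bar a,\bar b\}=0$, $|a-\bar a|\le R$ and $|b-\bar b|\le R$, then*

$$\psi_b\,(b-\bar b)\ge\tfrac14\ell^2-25R^{5/3}|\psi_a|^{1/3}.$$

*Proof* Items (a) and (b) follow from (1), from $|\ell|/2\le|\varphi|\le4|\ell|$, and from $a+b\le\sqrt2\varrho$. For (c), we may assume $\ell\neq0$. Note that $|\ell|\le R$, and consider two cases.

1. If $a>2R$, then $\bar a>0$, so $\bar b=0$ and $|b|\le R<a/2$. Thus $\ell=b$ and $1-b/\varrho\ge1/2$, which gives $\psi_bb\ge\ell^2/4$.

2. If $a\le2R$, then $1-a/\varrho\ge\ell^2/(10R^2)$. This is clear for $a\le0$. For $a>0$ we have $|b|\ge|\ell|$, and hence
$$1-\frac a\varrho\ge\frac{b^2}{2(a^2+b^2)}\ge\frac{\ell^2}{2(4R^2+\ell^2)}\ge\frac{\ell^2}{10R^2}.$$
Therefore $|\ell|^3\le20R^2|\psi_a|$. Since (a) gives $\psi_b(b-\bar b)-\ell^2/4\ge-9R|\ell|$, the claim follows. □

Let $L_1$ be the usual augmented Lagrangian with parameter one:

$$L_1(z):=f(x)+\frac12\sum_{i=1}^m\big(\max\{0,\lambda_i+g_i(x)\}^2-\lambda_i^2\big)+\langle\mu,h(x)\rangle+\frac12\|h(x)\|^2.$$

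Its gradient, $\nabla L_1=(u-A^Tv,\,-v)$, is locally Lipschitz. On $\mathcal K$ we have $\nabla L_1=0$ and $L_1=f$. For $c\ge1$, we set $\tau:=c^{-1/7}$ and define the penalty

$$\Phi_c(z):=L_1(z)+\frac\tau2\|u(z)\|^2+c\left(\sum_{i=1}^m\psi\big(\lambda_i,-g_i(x)\big)+\frac12\|h(x)\|^2\right).\tag{2}$$

Evaluating $\Phi_c$ requires no second derivatives and no linear system.

To write its gradient, define $\alpha(z),\beta(z)\in\mathbb R^{m+p}$ as follows. For an inequality constraint, $(\alpha_i,\beta_i):=\nabla\psi(\lambda_i,-g_i(x))$. For an equality constraint, $(\alpha_{m+i},\beta_{m+i}):=(0,-h_i(x))$.

**Proposition 3.1** *The function $\Phi_c$ has a locally Lipschitz gradient. With $\pi:=v+c\beta$, it is given by*

$$\nabla_x\Phi_c=u+\tau\nabla^2_{xx}L\,u-A^T\pi,\qquad\nabla_y\Phi_c=\tau Au-v+c\alpha.\tag{3}$$

*Each $\pi_i$ has the sign of $v_i$, and $\alpha_i\pi_i\ge0$. On $\mathcal K$ we have $\Phi_c=f$ and $\nabla\Phi_c=0$. For fixed $c$, $\|\nabla\Phi_c\|\le Cr$ on bounded sets.*

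*Proof* Differentiate (2) and apply Lemma 3.1(a). □

## 4 Exactness Results

We prove exactness in the following local sense. Under the error bound and for large $c$, the stationary points of $\Phi_c$ near $z^*$ are precisely the KKT triples. If SONC also holds, $z^*$ is a local minimizer of $\Phi_c$. In this section, the constants $C$ do not depend on $c$. Two lemmas come first.

**Lemma 4.1** *If the error bound holds at $z^*\in\mathcal K$, then $|L_1(z)-f(x^*)|\le Cr(z)^2$ for all $z$ near $z^*$.*

*Proof* We first show that $L_1$ is constant on $\mathcal K$ near $z^*$. Take $\bar z\in\mathcal K$ with $D:=\|\bar z-z^*\|$ small, and take $s\in(0,1)$. By continuity, each component of $T$ that vanishes at $\bar z$ also vanishes at $z^*$. Hence

$$\mathcal N\big((1-s)T(\bar z)+sT(z^*)\big)=0.$$

Since $JT$ is locally Lipschitz, the point $z_s:=(1-s)\bar z+sz^*$ satisfies $r(z_s)\le CsD^2$. For $D$ below a threshold independent of $s$, the error bound thus gives $z'\in\mathcal K$ with $\|z'-z_s\|\le sD/2$. It follows that

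$$\|z'-z^*\|\le(1-s/2)D,\qquad|L_1(z')-L_1(\bar z)|\le C\|z'-\bar z\|^2\le Cs^2D^2,$$

where we used $\nabla L_1(\bar z)=0$. Repeating this construction with the same $s$ gives a sequence in $\mathcal K$ that converges to $z^*$. Summing along it,

$$|L_1(\bar z)-f(x^*)|\le Cs^2D^2\sum_{j\ge0}(1-s/2)^{2j}\le2CsD^2.$$

Letting $s\to0$ shows that $L_1(\bar z)=f(x^*)$.

For general $z$ near $z^*$, let $\bar z$ be a nearest point of $\mathcal K$. Then $|L_1(z)-L_1(\bar z)|\le C\|z-\bar z\|^2\le Cr(z)^2$. □

**Lemma 4.2** *For each matrix $A_*$ there is $\chi>0$ with the following property. For every vector $\pi$ there is $\tilde\pi$ such that $A_*^T\tilde\pi=A_*^T\pi$, $\|\tilde\pi\|\le\chi\|A_*^T\pi\|$, and $\tilde\pi_i\pi_i>0$ whenever $\tilde\pi_i\neq0$.*

*Proof* The vector $A_*^T\pi$ lies in the cone generated by the rows of $A_*$ with $\pi_i\ne0$, each multiplied by the sign of $\pi_i$. By Carathéodory's theorem, linearly independent generators suffice to represent it. The bound follows because there are finitely many linearly independent sets of rows. □

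**Theorem 4.1** *Let the error bound hold at $z^*\in\mathcal K$. Then, for all sufficiently large $c$,*

$$\|\nabla\Phi_c(z)\|\ge c^{-2/7}\,r(z)\quad\text{for all }z\in\mathbb B(z^*,c^{-2}).$$

*Proof* Suppose that $c$ is large, $z\in\mathbb B(z^*,c^{-2})$ and $\|\nabla\Phi_c(z)\|<\tau^2r$, where $r=r(z)$. Then $0<r\le Cc^{-2}$. We derive incompatible lower and upper bounds for $\|v\|$.

Let $A_*:=A(x^*)$ and $w:=A_*^T\pi$. We have $\|\pi\|\le Ccr$ and $\|A(x)-A_*\|\le Cc^{-2}$. So (3) yields

$$\|u-w\|\le C\tau r,\qquad\|\tau A_*u-v+c\alpha\|\le C\tau^2r.$$

Take $\tilde\pi$ from Lemma 4.2. By Proposition 3.1, $\langle\alpha,\tilde\pi\rangle\ge0$. Consequently,

$$\tau\|w\|\big(\|w\|-C\tau r\big)\le\tau\langle u,w\rangle=\langle\tau A_*u,\tilde\pi\rangle\le\chi\|w\|\big(\|v\|+C\tau^2r\big).$$

Thus $\|w\|$, and then also $\|u\|$, is at most $\chi\|v\|/\tau+C\tau r$. Since $r\le\|u\|+\|v\|$ and $\tau$ is small, we obtain

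$$\tau r\le C\|v\|.\tag{4}$$

For the upper bound, observe that (3) also gives $\|\alpha\|\le Cr/c$ and $\|A^T\beta\|\le Cr/c$. Choose $\bar z\in\mathcal K$ with $\|z-\bar z\|\le\kappa r$. A Taylor expansion at $x$ shows that

$$\langle\beta,\theta(\bar x)-\theta(x)\rangle\le\|A^T\beta\|\,\|\bar x-x\|+C\|\beta\|r^2\le Cr^2/c.$$

We now bound the same inner product from below. Each equality constraint contributes $h_i(x)^2$. For each inequality constraint, we apply Lemma 3.1(c) with $R=Cr$. This gives

$$\langle\beta,\theta(\bar x)-\theta(x)\rangle\ge\tfrac14\|v\|^2-Cc^{-1/3}r^2.$$

Therefore $\|v\|^2\le Cc^{-1/3}r^2$. Together with (4), this implies $c^{-2/7}\le Cc^{-1/3}$, which is false for large $c$. □

**Theorem 4.2** *Let the error bound and SONC hold at $z^*\in\mathcal K$. Then, for all sufficiently large $c$, we have $\Phi_c\ge f(x^*)$ on $\mathbb B(z^*,c^{-2}/2)$.*

*Proof* Let $D:=\|z-z^*\|\le c^{-2}$ and $\xi:=x-x^*$. We have $\|h(x)\|\le\|v\|$ and $g_i(x)\le|v_i|$ for all $i$, and $g_i(x)=-v_i$ if $\lambda_i^*>0$. By Hoffman's lemma [25], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence $\operatorname{dist}(\xi,\mathcal C^*)\le C(\|v\|+D^2)$, and SONC implies

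$$L(x,y^*)\ge f(x^*)+\tfrac12\langle\nabla^2_{xx}L(z^*)\xi,\xi\rangle-CD^3\ge f(x^*)-C\|v\|D-CD^3.$$

Since $\lambda^*\ge0$, we have $L_1(x,y^*)\ge L(x,y^*)$. Moreover, $L_1(x,\cdot)$ is concave with gradient $-v$, so $L_1(z)\ge L_1(x,y^*)-\|v\|D$. The last term of (2) is at least $c\|v\|^2/8$. Adding these bounds and minimizing over $\|v\|$, we get

$$\Phi_c(z)\ge f(x^*)-CD^2/c.\tag{5}$$

Now define $\vartheta:=\max\{0,f(x^*)-\Phi_c\}^{1/2}$. Since $\Phi_c\ge L_1$, Lemma 4.1 gives $\vartheta\le Cr$. By Theorem 4.1, there is $\varepsilon>0$, independent of $c$, such that

$$\|\nabla\vartheta\|=\frac{\|\nabla\Phi_c\|}{2\vartheta}\ge2\varepsilon\tau^2$$

at all points of $\mathbb B(z^*,c^{-2})$ where $\vartheta>0$.

Let $t:=c^{-2}/2$, and suppose that $\vartheta(z')>0$ for some $z'\in\mathbb B(z^*,t)$. Let $z''$ maximize $\vartheta(z)-\varepsilon\tau^2\|z-z'\|$ over $\mathbb B(z',t)$. The maximum is positive, so $\vartheta(z'')>0$. An interior maximizer would satisfy $\|\nabla\vartheta(z'')\|\le\varepsilon\tau^2$, which is impossible. So $z''$ is on the boundary, and (5) gives

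$$\varepsilon^2\tau^4t^2\le\vartheta(z'')^2\le Ct^2/c.$$

As $\tau^4=c^{-4/7}$, this fails for large $c$. □

## 5 Updating the Penalty Parameter

In the spirit of [1, 2], we use the test function

$$t_c(z):=r(z)-c\,\|\nabla\Phi_c(z)\|,$$

and we abandon a value of $c$ only at a point where $t_c>0$. The next result describes what happens when this occurs for arbitrarily large $c$. It uses the infeasibility measure of [1],

$$\mathcal F(x):=\tfrac12\big(\|\max\{0,g(x)\}\|^2+\|h(x)\|^2\big).$$

**Proposition 5.1** *Let $z^k\to\bar z$, $c_k\to\infty$ and $t_{c_k}(z^k)>0$ for all $k$. Then $\nabla\mathcal F(\bar x)=0$. If $\bar x$ is feasible and satisfies LICQ, then $\bar z\in\mathcal K$.*

*Proof* We omit the index $k$. Since $\nabla\Phi_c=O(1/c)$, formula (3) shows that $c\alpha$ is bounded and $A^T\pi\to u(\bar z)$. Thus $\alpha(\bar z)=0$ and $A(\bar x)^T\beta(\bar z)=0$. By Lemma 3.1, the first equation gives $\min\{\bar\lambda,-g(\bar x)\}=0$. The second then reduces to $Jh(\bar x)^Th(\bar x)=0$. Hence $\nabla\mathcal F(\bar x)=0$.

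Suppose now that $\bar x$ is feasible and satisfies LICQ. If $g_i(\bar x)<0$, then eventually $\lambda_i<-g_i(x)$, so $|\beta_i|\le|\alpha_i|$ and $\pi_i$ is bounded. By LICQ, the other components of $\pi$ are bounded too. So $c\beta$ is bounded, and Lemma 3.1(a) gives $v=O(1/c)$. Using $\langle\alpha,\pi\rangle\ge0$, we obtain

$$\tau\langle u,A^T\pi\rangle=\langle\nabla_y\Phi_c+v-c\alpha,\pi\rangle\le C/c.$$

Since $c\tau\to\infty$, it follows that $u(\bar z)=0$. □

The ball in Theorem 4.1 shrinks as $c$ grows, so a parameter that can only increase might outrun the iterates. We therefore allow earlier values to return.

**Definition 5.1** A sequence $\{\gamma_j\}\subset[1,\infty)$ is *recurrent* if it is unbounded and takes each of its values infinitely often. An *update* replaces the current parameter $\gamma_j$ with $\gamma_{j+1}$.

An example is $\gamma_0$ times the sequence $1,10,\ 1,10,10^2,\ 1,10,10^2,10^3,\ldots$

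**Proposition 5.2** *Let $z^k\to z^*\in\mathcal K$, with the error bound holding at $z^*$. Suppose that $c_k$ moves along a recurrent sequence and is updated only when $t_{c_k}(z^k)>0$. Then there are finitely many updates.*

*Proof* Choose a value $\gamma$ of the sequence for which Theorem 4.1 holds. As $\gamma^{-2/7}\ge1/\gamma$, we have $t_\gamma(z^k)\le0$ for all large $k$. With infinitely many updates, we would have $c_k=\gamma$ for one such $k$. No further update could then occur, a contradiction. □

## 6 Local Convergence Results

The method of [1] applies the semismooth Newton iteration to an equation $W_c(x)=0$. Its matrices can be singular even under the assumptions made there, which is one reason to use a different step.

*Example 6.1* Let $f(x)=\frac12\langle Qx,x\rangle$ and $g(x)=-x$, with

$$Q=\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix}.$$

At $x^*=\lambda^*=0$, LICQ and SOSC hold and $\det Q=-1$. So [1, Assumption 6.1] is satisfied. The multipliers estimate of [1], with parameter $\zeta>0$, and the corresponding mapping are

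$$\lambda_i(x)=\frac{(Qx)_i}{1+\zeta^2x_i^2},\qquad W_c(x)=Qx-\lambda(x)+\min\{cx,\lambda(x)\}.$$

For $c>2$ and $t>0$, $W_c$ is differentiable at $(t,t,0)$. Its Jacobian there has rows $(1,1,0)$, $(1,1,1)$ and $(0,0,c)$. This singular matrix belongs to $\partial_BW_c(0)$, so [1, Theorem 6.2] does not hold as stated. Its proof shows that a projection onto one subspace vanishes, whereas the assumption concerns a larger subspace. The version under weak regularity, also mentioned in [1], is not affected.

For a set $S$ of component indices of $T$, a subscript $S$ selects the corresponding components or rows. Let $S(z)$ contain all indices of $u$ and $h$ and, from each pair $(\lambda_i,-g_i(x))$, one index attaining the minimum. Then

$$\|T_{S(z)}(z)\|=r(z),\qquad T_j(z)\ge-r(z)\quad\text{for }j\notin S(z).\tag{6}$$

**Algorithm 6.1** Gauss–Newton step with added equations. The input is a point $z$, a matrix $B$ of the size of $JT$, a number $\nu>0$ and a set $S\supseteq S(z)$.

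1. Compute the minimizer $d_S$ of $\|T_S(z)+B_Sd\|^2+\nu\|d\|^2$.
2. If $T_j(z)+B_jd_S<0$ for some $j\notin S$, add one such $j$ to $S$ and go to step 1.
3. Return $(d_S,S)$.

At most $m$ indices are added, and each addition is a rank-one update of $B_S^TB_S+\nu I$. The whole procedure thus needs one factorization and $O(N^3)$ operations.

On return, each pair has a member in $S$, and the linearized components outside $S$ are nonnegative. Hence $\mathcal N(T(z)+Bd_S)\le\|T_S(z)+B_Sd_S\|$, and so

$$r(z+d_S)\le\|T_S(z)+B_Sd_S\|+\|T(z+d_S)-T(z)-Bd_S\|.\tag{7}$$

Given $s=(s_x,s_y)$, let $B(z,s)$ be the matrix $JT(z+s/2)$ with each constraint gradient $\nabla\theta_i(x+s_x/2)$ replaced by

$$\nabla\theta_i(x)+\tfrac12\nabla^2\theta_i(x+s_x/2)\,s_x.$$

This matrix uses first derivatives only at $x$, and second derivatives only at $x+s_x/2$. On bounded sets,

$$\|B(z,s)-JT(z+s/2)\|\le C\|s\|^2.\tag{8}$$

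**Algorithm 6.2** Direction at the $k$-th point of a sequence $\{z^k\}$ with $r_k:=r(z^k)>0$.

1. If $k\ge1$, set $\nu_k:=\|z^k-z^{k-1}\|+\|s^{k-1}\|+r_k^{1/2}$. Obtain $(s^k,S_k)$ from Algorithm 6.1 with input $(z^k,B^{k-1},\nu_k,S(z^k))$.
2. If $k=0$ or $\|s^k\|>r_k^{5/6}$, set $s^k:=0$ and $S_k:=S(z^k)$.
3. Set $B^k:=B(z^k,s^k)$. Obtain $d^k$ from Algorithm 6.1 with input $(z^k,B^k,r_k^{3/2},S_k)$.

For the rest of this section, fix $z^*\in\mathcal K$ and write $J:=JT(z^*)$. A set $S$ is called *admissible* if $T_S(z^*)=0$. The superscript $+$ denotes the pseudoinverse.

**Lemma 6.1** *There is $C>0$ with the following property. Let $S$ be admissible, $\nu\in(0,1]$ and $\xi:=z-z^*$, and let $\omega:=\|B-J\|+\|\xi\|$ be sufficiently small. Then, with $T_S=T_S(z)$,*

$$\|d_S+J_S^+T_S\|\le C(\omega+\nu)\|T_S\|+C\frac\omega\nu\min\big\{\|T_S\|,\ \omega\|\xi\|\big\},\tag{9}$$

$$\|T_S+B_Sd_S\|\le C\nu\|T_S\|+\|T_S-B_S\xi\|+\omega\|\xi+d_S\|.\tag{10}$$

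*Proof* There are finitely many sets $S$, so we may fix one. Let $l$ be the rank of $J_S$. For small $\omega$, the $l$ largest singular values of $B_S$ are bounded away from zero, and the others are at most $\omega$. Let $\Pi$ be the orthogonal projector onto the span of the first $l$ left singular vectors. Then $\|(I-\Pi)B_S\|\le\omega$ and $\|\Pi B_S-J_S\|\le2\omega$.

Matrices $X$ and $Y$ of equal rank satisfy $\|X^+-Y^+\|\le3\|X^+\|\|Y^+\|\|X-Y\|$ [26]. So $\|(\Pi B_S)^+-J_S^+\|\le C\omega$.

In the formula $d_S=-(B_S^TB_S+\nu I)^{-1}B_S^TT_S$, a singular value $\varsigma$ contributes the factor $\varsigma/(\varsigma^2+\nu)$. This factor is $1/\varsigma+O(\nu)$ for the first $l$ values, and at most $\omega/\nu$ for the rest. Thus

$$\|d_S+(\Pi B_S)^+T_S\|\le C\nu\|T_S\|+\frac\omega\nu\|(I-\Pi)T_S\|.$$

Admissibility gives $T_S=B_S\xi+O(\omega\|\xi\|)$. Therefore $\|(I-\Pi)T_S\|\le\min\{\|T_S\|,C\omega\|\xi\|\}$, and (9) follows.

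For (10), the identity $T_S+B_Sd_S=\nu(B_SB_S^T+\nu I)^{-1}T_S$ shows that $\|\Pi(T_S+B_Sd_S)\|\le C\nu\|T_S\|$. The remaining part of the residual equals

$$(I-\Pi)(T_S-B_S\xi)+(I-\Pi)B_S(\xi+d_S),$$

which is bounded by the last two terms of (10). □

The next result compares every subproblem with the limit of the sequence, instead of the nearest KKT triple. For this reason it needs no error bound on the individual pieces.

**Proposition 6.1** *Let $z^k\to z^*$, with $r_k>0$ and $e_k:=\|z^k-z^*\|=O(r_k^{5/6})$. Apply Algorithm 6.2 along this sequence. Then, for all large $k$, every set that occurs is admissible and step 2 changes nothing. Moreover,*

$$s^k=O(r_k),\qquad d^k=O(r_k),\qquad r(z^k+d^k)=O(e_k^2).$$

*Proof* Step 2 ensures that $\|s^k\|\le r_k^{5/6}$, so $s^k\to0$ and $\nu_k\to0$. By (8), $\|B^k-J\|=O(e_k+\|s^k\|)$.

In step 1, the quantity $\omega$ of Lemma 6.1 therefore satisfies

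$$\|B^{k-1}-J\|+e_k=O\big(e_k+\|z^k-z^{k-1}\|+\|s^{k-1}\|\big)=O(\nu_k).\tag{11}$$

In step 3, we have $\omega=O(r_k^{5/6})$, so $\omega^2e_k/r_k^{3/2}=O(r_k)$. In both steps, (9) thus gives

$$\|d_S\|\le C\big(\|T_S(z^k)\|+r_k\big)\quad\text{for admissible }S.\tag{12}$$

If $j$ is added to such a set, then (6) yields $-r_k\le T_j(z^k)\le C\|d_S\|$. Hence

$$\|T_{S\cup\{j\}}(z^k)\|\le C_0\big(\|T_S(z^k)\|+r_k\big)$$

for a fixed $C_0\ge1$. Put $K_0:=1$ and $K_{i+1}:=C_0(K_i+1)$. Since $T(z^k)\to T(z^*)$, for large $k$ every set with $\|T_S(z^k)\|\le K_mr_k$ is admissible. By (6) and induction, the set reached after $i\le m$ additions satisfies $\|T_S(z^k)\|\le K_ir_k$ and is admissible. Now (12) gives $s^k=O(r_k)$ already in step 1, so step 2 is inactive. It also gives $d^k=O(r_k)$.

Since $r_k=O(e_k)$, we now have $\|B^k-J\|=O(e_k)$. For the final set of step 3, all terms on the right of (10) are then $O(e_k^2)$. So is the last term of (7), and the result follows. □

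**Theorem 6.1** *In the setting of Proposition 6.1, suppose that $z^{k+1}=z^k+d^k$ for all large $k$. Then $e_{k+1}=O(e_k^2)$. If $f$, $g$ and $h$ have locally Lipschitz third derivatives, then*

$$e_{k+1}=O\big(e_k^2\,(e_{k-1}+e_k^{1/2})\big),\tag{13}$$

*and $e_k=O\big(q^{(1+\sqrt2)^k}\big)$ for some $q\in(0,1)$.*

*Proof* Proposition 6.1 gives $r_{k+1}=O(r_k^{5/3})$, so eventually $r_{k+1}\le r_k/2$. Hence $e_k\le\sum_{j\ge k}\|d^j\|=O(r_k)$, and $e_{k+1}=O(r_{k+1})=O(e_k^2)$.

To prove (13), fix a large $k$ and write

$$\xi:=z^k-z^*,\qquad e:=e_k,\qquad\epsilon:=e_{k-1}+e_k^{1/2},\qquad\bar d_S:=-J_S^+J_S\xi.$$

In step 1 of Algorithm 6.2, we have $\nu_k=O(\epsilon)$ and (11). In step 3, $\omega=O(e)$ and $\nu$ is of exact order $e^{3/2}$. Also, $T_S(z^k)=J_S\xi+O(e^2)$ for admissible $S$. So, in both steps, (9) gives

$$d_S=\bar d_S+O(\epsilon e).\tag{14}$$

We claim that $\bar d_S=s^k+O(\epsilon e)$ for every set $S$ occurring in step 3. For the initial set $S_k$, this is (14). Suppose that it holds for $S$ and that $j$ is added. Since $j\notin S_k$,

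$$T_j(z^k)+B^k_jd_S<0\le T_j(z^k)+B^{k-1}_js^k.$$

Both outer expressions equal $J_j(\xi+\bar d_S)+O(\epsilon e)$. Hence $J_j(\xi+\bar d_S)=O(\epsilon e)$. We also have $J_S(\xi+\bar d_S)=0$. Let $S':=S\cup\{j\}$. The vector $\bar d_S$ lies in the row space of $J_{S'}$, and therefore

$$\bar d_{S'}-\bar d_S=-J_{S'}^+J_{S'}(\xi+\bar d_S)=O(\epsilon e).$$

As there are at most $m$ additions, the claim follows.

We conclude that $d^k=s^k+O(\epsilon e)$. In addition, $\xi+d^k=z^{k+1}-z^*=O(e^2)$. So both $w=d^k$ and $w=-\xi$ satisfy $w=s^k+O(\epsilon e)$. The second derivative of $T$ is now locally Lipschitz, and the midpoint rule and (8) give

$$T(z^k+w)-T(z^k)-B^kw=\big(JT(z^k+w/2)-B^k\big)w+O(e^3)=O(\epsilon e^2).\tag{15}$$

Let $S$ be the final set of step 3. Taking $w=-\xi$ in (15) shows that $T_S(z^k)-B_S^k\xi=O(\epsilon e^2)$. Then (10) yields

$$\|T_S(z^k)+B_S^kd^k\|=O(e^{5/2}+\epsilon e^2+e^3)=O(\epsilon e^2).$$

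Taking $w=d^k$ in (15) and using (7), we obtain $r_{k+1}=O(\epsilon e^2)$. This proves (13).

Finally, let $\rho:=1+\sqrt2$, so that $\rho^2=2\rho+1$. Let $C$ be the constant in (13) and $M:=\max\{1,2C\}$. Choose a large index $l$ and then $q\in(0,1)$ such that $Me_k\le q^{\rho^k}$ for $k=l-1$ and $k=l$. If this bound holds for $k-1$ and $k$, then $e_k^{1/2}\le q^{\rho^{k-1}}$, because $\rho>2$. Therefore

$$Me_{k+1}\le(2C/M)\,q^{2\rho^k+\rho^{k-1}}\le q^{\rho^{k+1}},$$

and induction completes the proof. □

## 7 Globalization

It remains to produce a sequence with $e_k=O(r_k^{5/6})$ along which full steps are accepted. Descent on the exact penalty provides both properties.

**Algorithm 7.1** Gauss–Newton-type method with merit function $\Phi_c$.

1. Choose $z^0\in\mathbb R^N$, $\sigma\in(0,1)$ and a recurrent sequence $\{\gamma_j\}$. Set $c_0:=\gamma_0$ and $k:=0$.
2. If $r_k=0$, stop. Otherwise, compute $d^k$ by Algorithm 6.2.
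3. (*Full step*) If
$$\|d^k\|\le r_k^{5/6},\qquad r(z^k+d^k)\le r_k/2,\qquad\Phi_{c_k}(z^k+d^k)\le\Phi_{c_k}(z^k)-\sigma r_k^3,$$
set $z^{k+1}:=z^k+d^k$ and $c_{k+1}:=c_k$, and go to step 6.
4. (*Update*) If $t_{c_k}(z^k)>0$, set $z^{k+1}:=z^k$, let $c_{k+1}$ be the next term of $\{\gamma_j\}$, and go to step 6.
5. (*Gradient step*) Set $c_{k+1}:=c_k$ and $z^{k+1}:=z^k-t\nabla\Phi_{c_k}(z^k)$, with the largest $t\in\{1,1/2,1/4,\ldots\}$ such that
$$\Phi_{c_k}(z^{k+1})\le\Phi_{c_k}(z^k)-\sigma t\|\nabla\Phi_{c_k}(z^k)\|^2.$$
6. Increase $k$ by one and go to step 2.

An iteration that ends with a full step evaluates the data and their first derivatives once, at the trial point. It evaluates their second derivatives once, at the predicted midpoint. These are the same counts as for a unit step in [1], whose method reduces to Newton's method when there are no constraints and so has order two in general.

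From now on, we consider infinite sequences. Fix $c$ and a bounded set. Since $r$ and $\nabla\Phi_c$ are Lipschitz on bounded sets, the stepsizes of step 5 are bounded away from zero there. Also, $r_k/c\le\|\nabla\Phi_c(z^k)\|\le Cr_k$ in that step. So there are $\eta,C_1>0$ such that every gradient step from this set satisfies

$$\Phi_c(z^{k+1})\le\Phi_c(z^k)-\eta r_k^2,\qquad\|z^{k+1}-z^k\|\le C_1r_k,\qquad r_{k+1}\le C_1r_k.\tag{16}$$

**Theorem 7.1** *Let $\{z^k\}$ be generated by Algorithm 7.1.*

(a) *If there are finitely many updates, every accumulation point is a KKT triple.*

(b) *If there are infinitely many updates and $\{z^k\}$ is bounded, there is an accumulation point $\bar z$ such that $\bar z\in\mathcal K$, or $\bar x$ is an infeasible stationary point of $\mathcal F$, or $\bar x$ is a feasible point that violates LICQ.*

*Proof* (a) Eventually $c_k=c$ and $\Phi_c(z^k)$ is nonincreasing. If $\bar z$ is an accumulation point, these values converge to $\Phi_c(\bar z)$. Each iteration near $\bar z$ decreases $\Phi_c$ by at least $\min\{\sigma r_k^3,\eta r_k^2\}$. Hence $r(\bar z)=0$.

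(b) Every $\gamma_j$ is abandoned at an iterate where $t_{\gamma_j}>0$. Pass to a subsequence along which $\gamma_j\to\infty$ and these iterates converge, and apply Proposition 5.1. □

One more lemma is needed for the main theorem.

**Lemma 7.1** *Let the error bound hold at $z^*\in\mathcal K$, and fix $c\ge1$. For every sufficiently small $\delta>0$, there is $\delta'\in(0,\delta)$ with the following property. Suppose that $c_l=c$ and $z^l\in\mathbb B(z^*,\delta')$. Suppose also that, whenever $k\ge l$, $c_k=c$ and $z^k\in\mathbb B(z^*,\delta)$, iteration $k$ is not an update and $\Phi_c(z^k)\ge f(x^*)$.*

*Then no update occurs from iteration $l$ on, and $z^k$ converges to some $\hat z\in\mathcal K\cap\mathbb B(z^*,\delta)$, with $\|z^k-\hat z\|=O(r_k^{5/6})$.*

*Proof* Take $\delta$ so small that $r\le1$ and $\Phi_c-f(x^*)\le Cr^2$ on $\mathbb B(z^*,\delta)$. This is possible by Lemma 4.1 and (2). With the constants of (16), let $\varepsilon:=\eta/(2C_1^2)$ and

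$$V_k:=\Phi_c(z^k)-f(x^*)+\varepsilon r_k^2.$$

Consider $k\ge l$ with $c_k=c$ and $z^k\in\mathbb B(z^*,\delta)$. Then $\varepsilon r_k^2\le V_k\le Cr_k^2$. A full step decreases $V_k$ by at least $3\varepsilon r_k^2/4$, and a gradient step by at least $\eta r_k^2/2$. Thus $V_{k+1}\le q^2V_k$ for a fixed $q\in(0,1)$. In both cases, $\|z^{k+1}-z^k\|\le Cr_k^{5/6}$.

If $z^l,\ldots,z^k$ lie in $\mathbb B(z^*,\delta)$, it follows that $r_j\le Cq^{j-l}r_l$ for $l\le j\le k$. Hence

$$\|z^{k+1}-z^*\|\le\delta'+Cr_l^{5/6}\le\delta'+C(\delta')^{5/6},$$

which is at most $\delta$ when $\delta'$ is small. By induction, all later iterates stay in the ball and no update occurs. Then $r_j\le Cq^{j-k}r_k$ for all $j\ge k\ge l$. So $r_k\to0$ and

$$\sum_{j\ge k}\|z^{j+1}-z^j\|\le Cr_k^{5/6}.\qquad\square$$

**Theorem 7.2** *Let $\{z^k\}$ be generated by Algorithm 7.1, and let the error bound hold at $z^*\in\mathcal K$. Assume one of the following:*

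(i) *$z^k\to z^*$;*

(ii) *$z^*$ is an accumulation point and there are finitely many updates.*

*Then both* (i) *and* (ii) *hold, every sufficiently late iteration takes the full step, and $z^k\to z^*$ Q-quadratically. If $f$, $g$ and $h$ have locally Lipschitz third derivatives, then*

$$\|z^{k+1}-z^*\|=o\big(\|z^k-z^*\|^2\big)\qquad\text{and}\qquad\|z^k-z^*\|=O\big(q^{(1+\sqrt2)^k}\big)$$

*for some $q\in(0,1)$.*

*Proof* By Proposition 5.2, (i) implies (ii). So assume (ii), and let $c$ be the final parameter. The values $\Phi_c(z^k)$ eventually decrease to $\Phi_c(z^*)=f(x^*)$. Lemma 7.1 therefore applies from a late iterate close to $z^*$, and its limit must be $z^*$. This gives (i) and $e_k=O(r_k^{5/6})$.

By Proposition 6.1, $d^k=O(r_k)$ and $r(z^k+d^k)=O(r_k^{5/3})$. So the first two conditions of step 3 hold for large $k$. Lemma 4.1 and (2) also give

$$\Phi_c(z^k+d^k)\le f(x^*)+Cr_k^{10/3}.$$

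Suppose that the full step is rejected at a large $k$. A gradient step is then taken, and (16) yields

$$\Phi_c(z^k)\ge\Phi_c(z^{k+1})+\eta r_k^2\ge f(x^*)+\eta r_k^2.$$

Combining the two inequalities,

$$\Phi_c(z^k)-\Phi_c(z^k+d^k)\ge\eta r_k^2-Cr_k^{10/3}\ge\sigma r_k^3.$$

So the third condition holds as well, contradicting the rejection. Hence all late steps are full, and Theorem 6.1 gives the rates. □

**Corollary 7.1** *Let the error bound and SONC hold at $z^*\in\mathcal K$. For every sufficiently large $\gamma_0$, there is a neighborhood of $z^*$ with the following property. From any $z^0$ in it, Algorithm 7.1 never updates the parameter, and it either stops at a KKT triple or converges to a KKT triple $\hat z$ near $z^*$. In the latter case, all conclusions of Theorem 7.2 hold at $\hat z$.*

*Proof* Let $c=\gamma_0$ be large enough for Theorems 4.1 and 4.2. On $\mathbb B(z^*,c^{-2}/2)$, we then have $t_c\le0$ and $\Phi_c\ge f(x^*)$. Apply Lemma 7.1 with $l=0$ and a small $\delta\le c^{-2}/2$; its induction also covers a run that stops. For small $\delta$, the error bound holds at every point of $\mathcal K\cap\mathbb B(z^*,\delta)$. So Theorem 7.2 applies at $\hat z$. □

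In particular, the corollary applies under SOSC alone, and then $\hat x=x^*$. For data with locally Lipschitz Hessians, it thus covers every point satisfying the assumptions of [1, Theorem 6.2], including Example 6.1. It also covers Example 2.1.

## 8 Conclusion

We have shown that the Gauss–Newton approach with a differentiable exact penalty converges fast whenever the limit of its iterates is a KKT triple satisfying the error bound. The method solves only linear least squares problems and is free of the Maratos effect at such limits. Its rate is Q-quadratic for locally Lipschitz Hessians, and its R-order is at least $1+\sqrt2$ for locally Lipschitz third derivatives.

These rates are asymptotic and refer to the primal–dual sequence, with constants that depend on the limit. We do not treat data that are merely $\mathcal C^2$, and we do not settle the Maratos question for the original algorithm of [1]. The practical choice of the parameters and a numerical study are left for future work.
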